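\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rg}{rg}
\newcommand{\scp}[2]{\langle #1 , #2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A Short Convergence Proof for the Randomized Kaczmarz Method with Mismatched Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of Lorenz, Rose and Sch\"opfer for the randomized Kaczmarz method with mismatched adjoint. We identify the two matrices in their theorem through the first and second moments of one random oblique projection. Independence then gives two exact recursions for the error, which contain the over- and the underdetermined result with the original constants. We also treat the inconsistent case. Finally, a small example shows that a noise bound in their preprint, and an ordering of the rates suggested there, need to be corrected.
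\end{abstract}

\section{Introduction}

We are concerned with iterative methods for a linear system
\[
Ax=b
\]
that work with one equation at a time. The Kaczmarz method moves the iterate along a row of $A$ until the corresponding equation holds. In tomography the backprojection is often implemented separately from the forward projection~\cite{zeng}, so that the iterate moves along a row of some other matrix $V$. Lorenz, Rose and Sch\"opfer~\cite{lrs} call $V^T$ a \emph{mismatched adjoint}. Their main result~\cite[Theorem~2.2]{lrs} gives conditions under which the randomized method still converges, both in expectation and in mean square.\footnote{All references to~\cite{lrs}, including the corrections, concern the arXiv preprint of March 2018. The journal version has not been compared.}

Their proof, the only one known to us, is already elementary. It expands the error of one step in inner products, averages, collects the terms into a nonsymmetric matrix, and symmetrizes this matrix to arrive at the convergence condition. One may ask: \emph{Can the condition be read off directly from the iteration?}

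It can, if one averages the iteration matrices before applying them to a vector. This device is not new. For orthogonal projections it is used by Agaskar, Wang and Lu~\cite{awl,wal} and by Gower and Richt\'arik~\cite{gr}. For other random matrices $P$, the pair $\EE(P)$, $\EE(P^TP)$ is familiar from gossip algorithms~\cite{boyd}. The purpose of this note is to point out that the matrices in~\cite{lrs} are given by exactly this pair, which reduces the proof to a few lines.

\section{The overdetermined consistent case}
\label{sec:main}

For $V=A$, linear convergence with randomly chosen rows is due to Strohmer and Vershynin~\cite{sv}. For the general case we keep the notation of~\cite{lrs}. Let $A,V\in\RR^{m\times n}$ have rows $a_i^T$ and $v_i^T$ with $\scp{a_i}{v_i}\neq0$, and let $p_1,\dots,p_m\geq 0$ sum to one. The randomized Kaczmarz method with mismatched adjoint (RKMA) starts from a given $x_0\in\RR^n$, draws independent indices $i_0,i_1,\dots$ with distribution $p$, and sets
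\begin{equation}\label{eq:rkma}
x_{k+1}=x_k-\frac{\scp{a_{i_k}}{x_k}-b_{i_k}}{\scp{a_{i_k}}{v_{i_k}}}\,v_{i_k}.
\end{equation}
With $D=\diag\big(\tfrac{p_i}{\scp{a_i}{v_i}}\big)$ and $S=\diag\big(\tfrac{\norm{v_i}^2}{\scp{a_i}{v_i}}\big)$ we abbreviate
\[
M=I-V^TDA,\qquad W=V^TDA+A^TDV-A^TSDA,\qquad \lambda=\lambda_{\min}(W).
\]
Here $\lambda_{\min}$ is the smallest eigenvalue of a symmetric matrix. We write $\rho$ for the spectral radius and $\norm{\cdot}$ for the Euclidean and the spectral norm. The further assumptions $m\geq n$, $p_i>0$ and $\scp{a_i}{v_i}>0$ of~\cite{lrs} are not needed.

We begin by identifying $M$ and $W$.

\begin{lem}\label{lem:moments}
Let $R_i=v_ia_i^T/\scp{a_i}{v_i}$ and $P_i=I-R_i$. Then it holds that
\[
\sum_i p_iP_i=M\qquad\text{and}\qquad \sum_i p_iP_i^TP_i=I-W.
\]
\end{lem}

\begin{proof}
Writing the matrix products as sums over rows gives
\[
V^TDA=\sum_i p_iR_i,\qquad
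A^TSDA=\sum_i p_i\frac{a_i(v_i^Tv_i)a_i^T}{\scp{a_i}{v_i}^2}=\sum_i p_iR_i^TR_i.
\]
Now average $P_i=I-R_i$ and $P_i^TP_i=I-R_i-R_i^T+R_i^TR_i$.
\end{proof}

The three numbered assertions of the next theorem make up~\cite[Theorem~2.2]{lrs}, where the last one is stated for $\lambda>0$.

\begin{thm}\label{thm:main}
Let $A\hat x=b$, and let $e_k=x_k-\hat x$ be the errors of RKMA. Then
\begin{equation}\label{eq:exact}
\EE e_{k+1}=M\,\EE e_k,\qquad
\EE\norm{e_{k+1}}^2=\EE\scp{e_k}{(I-W)e_k}.
\end{equation}
In particular, it holds that
\begin{enumerate}
\item $\EE e_k\to0$ for $k\to\infty$ if $\rho(M)<1$,
\item $\norm{\EE e_k}\leq\norm{M}^k\norm{e_0}$,
\item $\EE\norm{e_{k+1}}^2\leq(1-\lambda)\,\EE\norm{e_k}^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Inserting $b_i=\scp{a_i}{\hat x}$ into~\eqref{eq:rkma} gives
\[
e_{k+1}=P_{i_k}e_k,\qquad\text{and so}\qquad
\norm{e_{k+1}}^2=\scp{e_k}{P_{i_k}^TP_{i_k}e_k}.
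\]
The right hand sides are linear in $P_{i_k}$ and in $P_{i_k}^TP_{i_k}$, respectively. These matrices are independent of $e_k$, which is a function of $i_0,\dots,i_{k-1}$. Under the expectation we may therefore replace them by their means $M$ and $I-W$, and this is~\eqref{eq:exact}. The first two assertions follow from $\EE e_k=M^ke_0$, and the third from $\scp{e_k}{We_k}\geq\lambda\norm{e_k}^2$.
\end{proof}

Like~\cite{lrs}, we have used the textbook fact that $\rho(M)<1$ implies $M^k\to0$. For completeness we recall a classical argument: the rational function $(I-zM)^{-1}$ has no pole in the closed complex unit disc, so its Taylor series $\sum_k z^kM^k$ converges at $z=1$.

We add some comments on the proof and its consequences.

\begin{rem}[Relation to the earlier proofs]
One square is still expanded, in Lemma~\ref{lem:moments}, as it is in~\cite[Lemma~2.1]{lrs}. Here the expansion involves neither the iterate nor the solution. This removes the passage from matrices to sums of inner products and back. It also removes the symmetrization and the accompanying chain of equivalent inequalities, because $P_i^TP_i$ is symmetric from the start. Moreover, nothing is estimated until~\eqref{eq:exact} is established. The underdetermined result is thus a consequence of the \emph{statement} of Theorem~\ref{thm:main}, whereas \cite[Section~4]{lrs} has to go through the one-step estimate again.

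For $V=A$ we have $P_i^TP_i=P_i$. The two moments then coincide, and the proof reduces to the known one~\cite{wal,gr}.
\end{rem}

\begin{rem}[Comparison of the rates]\label{rem:rates}
By convexity and Lemma~\ref{lem:moments}, every $z\in\RR^n$ satisfies $\norm{Mz}^2\leq\sum_ip_i\norm{P_iz}^2\leq(1-\lambda)\norm{z}^2$. Hence $\lambda\leq1$ and
\begin{equation}\label{eq:order}
\rho(M)\leq\norm{M}\leq\sqrt{1-\lambda}.
\end{equation}
In particular, $\lambda>0$ implies $\rho(M)<1$. The same chain without the square root is suggested on numerical grounds in~\cite[Remark~2.5]{lrs}. Section~\ref{sec:example} shows that the square root is necessary.
\end{rem}

\begin{rem}[Other stepsizes]
Suppose that the factors $1/\scp{a_i}{v_i}$ in~\eqref{eq:rkma} are replaced by numbers $\omega_i$ that do not depend on the iterate, cf.~\cite[Remark~2.6]{lrs}. Both proofs remain valid with $R_i=\omega_iv_ia_i^T$, $D=\diag(p_i\omega_i)$ and $S=\diag(\omega_i\norm{v_i}^2)$.
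\end{rem}

\section{Inconsistent overdetermined systems}

Next we perturb the right hand side by a fixed vector $r\in\RR^m$. This setting was studied by Needell~\cite{needell} for $V=A$, and in~\cite[Section~3]{lrs} with mismatch.

\begin{thm}\label{thm:noise}
Let $A\hat x=b$, let $x_k$ be the iterates of RKMA for the right hand side $b+r$, and let $e_k=x_k-\hat x$. Then
\begin{equation}\label{eq:bias}
\EE e_k=M^ke_0+\sum_{l=0}^{k-1}M^lV^TDr.
\end{equation}
If $\lambda>0$, then with $\gamma=\max_i|r_i|\,\norm{v_i}/|\scp{a_i}{v_i}|$ it holds that
\begin{equation}\label{eq:noise}
\big(\EE\norm{e_k}^2\big)^{1/2}\leq(1-\lambda)^{k/2}\norm{e_0}+\frac{2\gamma}{\lambda}.
\end{equation}
\end{thm}

\begin{proof}
Now $e_{k+1}=P_{i_k}e_k+g_{i_k}$ with $g_i=r_iv_i/\scp{a_i}{v_i}$. We have $\sum_ip_ig_i=V^TDr$ and $\norm{g_i}\leq\gamma$. We treat $P_{i_k}e_k$ by independence as before and use the triangle inequality in $L^2$ to get
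\begin{align*}
\EE e_{k+1}&=M\,\EE e_k+V^TDr,\\
\big(\EE\norm{e_{k+1}}^2\big)^{1/2}&\leq\sqrt{1-\lambda}\,\big(\EE\norm{e_k}^2\big)^{1/2}+\gamma.
\end{align*}
Both claims follow by iteration, since $1-\sqrt{1-\lambda}\geq\lambda/2$.
\end{proof}

Formula~\eqref{eq:bias} is the first part of~\cite[Theorem~3.1]{lrs}. The second part claims
\begin{equation}\label{eq:claimed}
\EE\norm{e_k}^2\leq(1-\tfrac\lambda2)^k\norm{e_0}^2+\tfrac{2}{\lambda}\gamma^2,
\end{equation}
which has a smaller limit than the square of the bound~\eqref{eq:noise}. Section~\ref{sec:example} gives a counterexample to~\eqref{eq:claimed}. Its derivation takes $\epsilon=\lambda/(2-2\lambda)$ and evaluates $1+1/\epsilon$ as $1-\lambda/2$, whereas the value is $(2-\lambda)/\lambda$. With this repaired, that argument also leads to a limit of order $\gamma^2/\lambda^2$.

\section{Underdetermined systems}

For $m<n$ there is a vector $z\neq0$ with $Az=0$. Then $Mz=z$ and $\scp{z}{Wz}=0$, so neither $\rho(M)<1$ nor $\lambda>0$ can hold. The remedy in~\cite[Theorem~4.1]{lrs} is to work in $\rg V^T$. Since~\eqref{eq:exact} is valid for all $m$ and $n$, that theorem follows by a substitution.

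\begin{thm}
Let $m\leq n$, let $AV^T$ be invertible, and let the columns of $Z$ form an orthonormal basis of $\rg V^T$. Then $Ax=b$ has a unique solution $\hat x$ in $\rg V^T$. For $x_0\in\rg V^T$, the errors $e_k=x_k-\hat x$ of RKMA satisfy
\begin{enumerate}
\item $\EE e_k\to0$ for $k\to\infty$ if $\rho(Z^TMZ)<1$,
\item $\EE\norm{e_{k+1}}^2\leq\big(1-\lambda_{\min}(Z^TWZ)\big)\,\EE\norm{e_k}^2$.
\end{enumerate}
\end{thm}

\begin{proof}
A vector $V^Tc$ solves the system if and only if $c=(AV^T)^{-1}b$. Each step adds a multiple of some $v_i$, so $e_k=Zy_k$ with $y_k=Z^Te_k$ and $\norm{y_k}=\norm{e_k}$. Then~\eqref{eq:exact} yields
\[
\EE y_{k+1}=Z^TMZ\,\EE y_k,\qquad
\EE\norm{y_{k+1}}^2=\EE\scp{y_k}{(I-Z^TWZ)y_k},
\]
which gives both assertions.
\end{proof}

\section{An example}
\label{sec:example}

We test the estimates on a family where everything can be computed by hand. For $0<t<\frac12$ let
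\[
V=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
A=\begin{pmatrix}1-t&t\\1-t&-t\end{pmatrix},\qquad p_1=p_2=\tfrac12.
\]
Then $\scp{a_i}{v_i}=1$, $D=\frac12I$ and $S=2I$. This gives $V^TDA=\diag(1-t,t)$ and $A^TSDA=2\diag((1-t)^2,t^2)$, and hence
\[
M=\diag(t,1-t),\qquad W=\lambda I,\qquad \lambda=2t(1-t)>0.
\]

First we compare the rates. Since $\lambda>t$, we have
\[
\rho(M)=\norm{M}=1-t>1-\lambda,
\]
so~\eqref{eq:order} fails without the square root. Moreover, $(1-\lambda)^\alpha=1-2\alpha t+O(t^2)$ for $t\to0$, so no exponent $\alpha>\frac12$ is possible.

Next let $b=0$, $\hat x=0$ and $r=(1,-1)^T$. Then $\gamma^2=2$ and $V^TDr=(0,1)^T$, and~\eqref{eq:bias} gives $\EE e_k\to(0,1/t)^T$. By Jensen's inequality,
\[
\liminf_{k\to\infty}\EE\norm{e_k}^2\geq\frac1{t^2}=2(1-t)^2\,\frac{\gamma^2}{\lambda^2}.
\]
Thus the order $\gamma/\lambda$ in~\eqref{eq:noise} is optimal. For $t=\frac14$ the lower bound is $16$, while the right hand side of~\eqref{eq:claimed} tends to $32/3$.

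To obtain a system that is strictly overdetermined and inconsistent, keep $t=\frac14$, stack two copies of $A$ and of $V$, and take $p_i=\frac14$ and $r=(1.1,-1,0.9,-1)^T$. This leaves $M$, $W$ and $V^TDr$ unchanged. The lower bound is still $16$, and $2\gamma^2/\lambda=1.21\cdot32/3<13$.

\section{Conclusion}

The convergence theorem of Lorenz, Rose and Sch\"opfer follows from independence and the identities $\EE(P_{i_k})=M$ and $\EE(P_{i_k}^TP_{i_k})=I-W$. The same identities cover the underdetermined and the inconsistent case and order the rates. They also explain why a mismatch leads to two different convergence conditions: the relation $P^TP=P$ holds for orthogonal projections but not for oblique ones.

\end{document}
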